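# Beyond Euclidean Costs in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification of agents who alter their features, at a cost, in order to be accepted. The cost may come from any norm, or more generally from any convex set of moves, and the agents' budget is unknown. We introduce STEREOTRON, an efficient randomized algorithm that makes at most $\frac{1+\varepsilon}{2}L+O(B^4/\varepsilon^2)$ mistakes in expectation. Here $L$ is the hinge loss, on the *unmanipulated* features, of any classifier of norm at most $B$. A similar bound holds with high probability. The additive term does not depend on the horizon, the dimension, or the shape of the cost. This answers the hinge-loss question of Ahmadi, Beyhaghi, Blum, and Naggita (2021) for all norms at once. Lower bounds show that the coefficient $\frac12$ is the exact threshold for guarantees of this form, and that deterministic algorithms cannot even reach coefficient $1$.

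## 1 Introduction

In online strategic classification, a learner publishes a halfspace in each round $t$. An agent with true features $z_t\in\mathbb R^d$ and label $y_t\in\{-1,+1\}$ then arrives. If the agent lies outside the halfspace but can afford to enter it, they do so as cheaply as possible. The learner sees the reported features and the label. It makes a mistake if it accepts a negative agent or rejects a positive one.

The best understood case is that of Euclidean costs, which leaves out many natural situations. A loan applicant may choose from a menu of actions, each affecting several features, so that the affordable moves form a polytope. Some features can only be increased, and others cannot be changed at all.

We look for bounds on the number of mistakes $M_T$ of the form
$$
M_T\le C\,L_T(u)+\mathcal R_T,\qquad L_T(u)=\sum_{t=1}^T\ell_t(u),\qquad \ell_t(u)=\max\{0,1-y_t\langle u,z_t\rangle\},
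$$
for all $\|u\|\le B$. The benchmark is evaluated on the true features, which the learner may never see.

Ahmadi et al. (2021) proved finite mistake bounds for separable data under Euclidean and weighted $\ell_1$ costs. They showed that their algorithm can fail on non-separable data, and posed a bound proportional to $L_T(u)$ as an open problem. Ahmadi, Blum, and Yang (2023, Appendix A.5) obtained $2L_T(u)+2B\sqrt T$ by spending rounds on collecting unmanipulated examples. This grows with $T$ even when $L_T(u)=0$. Shen et al. (2024) gave finite bounds for general norms, assuming separability and further conditions under which their proxies for the true features remain separable.

The obstacle is that the learner knows in which direction $v$ an agent moved, but not how far. Undoing the longest possible move gives a valid Perceptron update if $\langle u,v\rangle\ge0$, and can be harmful otherwise. With Euclidean costs, $v$ is parallel to the learner's weight vector, so on separable data the Perceptron maintains this inequality automatically. Noise or a different norm destroys that invariant.

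Our approach comes from the GAPPLETRON algorithm of van der Hoeven, Fusco, and Cesa-Bianchi (2021), which extends GAPTRON (van der Hoeven, 2020) to feedback graphs. GAPPLETRON randomizes its predictions to open a gap between the zero-one loss and the surrogate loss. It estimates gradients by exploring a dominating set, and the gap absorbs the variance of the estimates. In our setting a constant classifier is a revealing action, but exploring it leads to $\sqrt T$ again.

We instead construct an analogue of a dominating set that is accurate enough for the gap to pay for the exploration as well. It consists of the current classifier and a *companion* orthogonal to $v$. The response to the current classifier tells us how far the agent would have moved against the companion. The response to the companion tells us where that move ends. Together they give an unbiased estimate of the true features. If no accurate companion can be learned, then either $\langle u,v\rangle\ge0$, and undoing the longest move is safe, or $u$ has suffered enough loss to pay for the harm.

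The resulting algorithm, STEREOTRON, is compared with earlier work in Table 1. With $\varepsilon=1$ it makes at most $L_T(u)+O(B^4)$ expected mistakes. In particular, it makes $O(B^4)$ expected mistakes on data separable with margin $1/B$, under every norm and with no condition relating the margin to the budget. The additive term does not match our lower bound, and for separable data with Euclidean costs the bound of Ahmadi et al. (2021) remains smaller.

| | Costs | Data | Mistakes |
|---|---|---|---|
| Ahmadi et al. (2021) | Euclidean | separable | $O(B^2)$ |
| Shen et al. (2024) | known norm | separable, with further conditions | finite |
| Ahmadi et al. (2023) | Euclidean | arbitrary | $2L+2B\sqrt T$ |
| **Theorem 1** | any convex shape, unknown budget | arbitrary | $\frac{1+\varepsilon}2L+O(B^4/\varepsilon^2)$ |
| **Lower bound (Theorem 3)** | any | arbitrary | $\frac{1+\varepsilon}2L+\Omega(B^2/\varepsilon)$ |

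*Table 1: Mistake bounds when features and affordable moves lie in the unit ball.*

**Additional related work.** Strategic classification was formalized by Brückner and Scheffer (2011) and Hardt et al. (2016). Dong et al. (2018) and Chen et al. (2020) bound Stackelberg regret under other models of agent behavior. Balcan and Beyhaghi (2025) handle label noise and unknown costs under distributional assumptions. For manipulation graphs, see Ahmadi et al. (2023) and Hutton et al. (2026).

We borrow three devices from Ahmadi et al. (2021): raising the threshold to offset manipulation, undoing the longest move, and detecting an overestimated budget from agents who fail to move. The companion and the estimator built on it are, to our knowledge, new.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and assume $\|z_t\|\le1$. The pair $(z_t,y_t)$ may depend on the past, but not on the learner's random draw in round $t$. The agent responds to the halfspace actually drawn. We write $\mathbb E_t$ for the expectation given the past and $(z_t,y_t)$.

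**Convex manipulation costs.** Let $\mathcal K$ be a known compact convex subset of the unit ball with $0\in\mathcal K$. It need not be symmetric or full-dimensional. The size of a move $m$ is $\inf\{\lambda\ge0:m\in\lambda\mathcal K\}$, and its cost is an increasing function of its size. To be accepted, agents will make moves of size up to $\rho$, where the budget $\rho\in[0,1]$ is fixed and unknown. Let
$$
h(w)=\max_{m\in\mathcal K}\langle w,m\rangle\in[0,\|w\|],
$$
and let $v(w)\in\mathcal K$ be a maximizer. If there are several, we assume, like Shen et al. (2024), that the selection is known to the learner.

Facing the halfspace $\{x:\langle w,x\rangle\ge\tau\}$, an agent with $\tau-\rho h(w)\le\langle w,z\rangle<\tau$ reports
$$
z+\frac{\tau-\langle w,z\rangle}{h(w)}\,v(w).
$$
Every other agent reports $z$. In particular, rejected agents are truthful.

Other scales and offsets reduce to this model. If features and moves have norm at most $X$, append an immutable feature equal to $X$ and divide by $\sqrt2X$. A comparator $u$ with offset $u_0$ then has squared norm $2(X^2\|u\|^2+u_0^2)$.

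## 2 Stereotron

Fix an integer $B\ge1$ and $\varepsilon\in(0,1]$, and set
$$
D=2B,\qquad q=\frac{\varepsilon}{640D},\qquad R=\frac{D^2}{q^2}=O\!\left(\frac{B^4}{\varepsilon^2}\right).
$$
We have not optimized constants.

**Rules.** The algorithm keeps an upper estimate $r\in[\rho,1]$ of the budget. The *rule* $(w,\theta)$ is the halfspace with $\tau=\theta+rh(w)$. The *nominal* response is the one the agent would give if the budget were $r$:

> **(N)** The agent is nominally accepted if and only if $\langle w,z\rangle\ge\theta$. The nominal report is $z+\lambda v(w)$, where $\lambda\in[0,r]$ depends on $z$ only through $\langle w,z\rangle$, and $\lambda=0$ upon nominal rejection.

The learner can always compute the nominal outcome and report for the rule it publishes. If the agent is accepted, they coincide with the actual ones. If the agent is rejected, the learner sees $z$.

Actual rejection occurs exactly when $\langle w,z\rangle<\theta+(r-\rho)h(w)$. An *alarm* is a rejection with $\langle w,z\rangle\ge\theta+\varepsilon/4$. Let $\sigma(w)=\min\{\varepsilon/4,(r-\rho)h(w)\}$. We say that the rule $(w,\theta)$ is *charged* on $(z,y)$ if
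$$
y=+1\ \text{ and }\ \langle w,z\rangle<\theta+\sigma(w),\qquad\text{or}\qquad y=-1\ \text{ and }\ \langle w,z\rangle\ge\theta .
$$
The first case is exactly the rejection of a positive agent without an alarm. Hence every mistake is an alarm or a charge. On a first reading one may take $r=\rho$, in which case $\sigma=0$ and charges are mistakes.

**Probes.** The algorithm runs in epochs, during which the main vector $w$ and the direction $v=v(w)$ are fixed. It also keeps a companion $w'\perp v$, which is *live* at the start of the epoch and may later be *retired*. The *main probe* is the rule $(w,1)$ and the *companion probe* is the rule $(w',0)$.

For the current agent $(z,y)$, define
$$
\alpha=\begin{cases}1&\text{if } y\langle w,z\rangle<1,\\ \frac12&\text{if } y=+1\text{ and }1\le\langle w,z\rangle<1+\sigma(w),\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad a=\mathbb 1[\alpha>0],
$$
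$$
c=\mathbb 1\big[\text{the companion is live, its probe is charged on }(z,y)\text{, and }y\langle w,z\rangle\ge1\big].
$$
Note that $\alpha+c/2\le1$.

Let $b=\mathbb 1[\langle w,z\rangle\ge1]$ and $b'=\mathbb 1[\langle w',z\rangle\ge0]$ be the nominal outcomes of the two probes. Let $x$ and $x'$ be the nominal reports, and let $m'=x'-z$. Define
$$
(\xi,\xi')=\begin{cases}
(\alpha z,\ 0)&\text{if } y=+1,\\
\big(m'+(1-b)(b'-\alpha)z,\ \ -\max\{b,b'\}\,x'\big)&\text{if } y=-1\text{ and the companion is live},\\
\big(b(rv-x)-(1-b)\alpha z,\ \ 0\big)&\text{if } y=-1\text{ and the companion is retired}.
\end{cases}
$$
None of these quantities depends on the random draw of the current round. We add a subscript $t$ when needed.

---

**Algorithm 1: STEREOTRON**

Start with $r=1$ and $w=0$. At the start of each epoch set $v=v(w)$, $w'=G=0$, and $n=k=0$. Let $P$ be the orthogonal projection onto $v^\perp$. The companion is live while $k<8D^2$.

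In round $t$:

1. With probability $q$, publish the main probe. If the companion is live, publish the companion probe with probability $q$. With the remaining probability, publish $(w,\theta)$ with $\theta$ uniform on $(-1,1)$.
2. Set $g_t=\xi_t$ after a main probe, $g_t=\xi'_t$ after a companion probe, and $g_t=0$ otherwise. Add $g_t$ to $G$.
3. Set $H_t=a_t$ after a main probe, and $H_t=0$ otherwise. Add $H_t$ to $n$.
4. Set $J_t=c_t$ after a main probe with $y_t=-1$ or a companion probe with $y_t=+1$, and $J_t=0$ otherwise. If $J_t=1$, add $y_tPz_t$ to $w'$ and add $1$ to $k$.
5. If there was an alarm, decrease $r$ by $\varepsilon/(16D)$.
6. If $n=2D$ or $\|G\|\ge12D$, replace $w$ by the projection of $w+qG$ onto the ball of radius $D$, and start a new epoch.

---

A round takes $O(d)$ arithmetic operations and $O(1)$ evaluations of $v(\cdot)$. The next lemma is the core of the construction. It shows that the algorithm can be run from its observations, and that the two probes jointly recover the update on the true features.

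**Lemma 1.** *Suppose $r\in[\rho,1]$ and $\langle w',v\rangle=0$.*

1. *After a main probe the learner can compute $\xi$ and $a$. After a companion probe it can compute $\xi'$. It can always compute $J$, and it knows $z$ when $J=1$.*
2. *We have $\xi+\xi'=\alpha yz$, except when the companion is retired, $y=-1$, and $b=1$. In that case $\alpha=1$ and $\xi+\xi'=rv-x$.*
3. *We have $\|\xi\|,\|\xi'\|\le2$ and $\|\xi+\xi'\|\le2a$. If $a=c=0$, then $\xi=\xi'=0$.*

*Proof.* Let $y=+1$. Then $\alpha>0$ exactly when the main probe rejects without an alarm, in which case $z$, and hence $\alpha$, is known. Similarly, the companion probe is charged exactly when it rejects without an alarm, in which case $z$, and hence $c$, is known. All three claims follow.

Now let $y=-1$, so that $\alpha=a$, and consider a main probe. Since $x-z$ is a multiple of $v$,
$$
\langle w',x\rangle=\langle w',z\rangle .
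$$
By (N), this number determines both $b'$ and $m'$. If $b=0$, then $z=x$ is known, and so are $\alpha$, $c$, and $\xi$. If $b=1$, then $\alpha=1$, $c=0$, and $\xi$ equals $m'$ or $rv-x$. After a companion probe, either $b'=1$ and $\xi'=-x'$, or $b'=0$ and $z=x'$ is known. This proves the first claim.

For the second claim, suppose the companion is live. Since $m'=0$ when $b'=0$, the terms in $m'$ cancel, leaving
$$
\xi+\xi'=\big((1-b)(b'-\alpha)-\max\{b,b'\}\big)z .
$$
The coefficient is $-\alpha$ if $b=0$, and $-1=-\alpha$ if $b=1$. For a retired companion the claim is immediate.

The norm bounds follow from $\|z\|,\|m'\|\le1$ and $rv-x=-z+(r-\lambda)v$ with $\lambda\in[0,r]$. Finally, $a=0$ gives $b=0$. If also $c=0$ and the companion is live, then $b'=0$ and $m'=0$. So both vectors vanish when $a=c=0$. ∎

For the rest of the analysis, fix $u$ with $\|u\|\le B$. Write $\ell_t=\ell_t(u)$ and $\bar u=(1+\varepsilon)u$, so that $\|\bar u\|\le D$. Let $p_t$ be the probability that $(w_t,\theta)$ is charged when $\theta$ is uniform on $(-1,1)$. The indicator
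$$
\omega_t=\mathbb 1\big[\text{the companion is retired at the start of round }t\text{, and }\langle u,v_t\rangle<0\big]
$$
marks the rounds in which undoing the longest move may be harmful.

The next lemma is our version of the surrogate gap. It leaves a surplus of $\varepsilon/4$ in every round with $a_t=1$.

**Lemma 2.** *Under the conditions of Lemma 1,*
$$
2p_t+\frac\varepsilon4a_t\le(1+\varepsilon)\alpha_t\ell_t+\langle\xi_t+\xi'_t,\ \bar u-w_t\rangle+D\omega_ta_t .
$$

*Proof.* We drop the subscript. If $a=0$, both sides are zero. Otherwise, let $s=y\langle w,z\rangle$. The definition of a charge gives $2p\le1-s+\varepsilon/4$. We also have $y\langle\bar u,z\rangle\ge(1+\varepsilon)(1-\ell)$.

If $\xi+\xi'=\alpha yz$, the right-hand side is therefore at least $\alpha(1+\varepsilon-s)$. For $\alpha=1$ this is at least $2p+3\varepsilon/4$. For $\alpha=\frac12$ we have $s\ge1$, and
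$$
\frac{1+\varepsilon-s}2=\Big(1-s+\frac\varepsilon4\Big)+\frac\varepsilon4+\frac{s-1}2\ge2p+\frac\varepsilon4 .
$$

In the remaining case, $\xi+\xi'=rv-x=-z+(r-\lambda)v$ with $0\le r-\lambda\le1$. Nominal acceptance by the main probe gives $\langle rv-x,-w\rangle=\langle w,x\rangle-rh(w)\ge1$. Moreover, $\langle rv-x,\bar u\rangle\ge(1+\varepsilon)(1-\ell)-D\omega$. So the right-hand side is at least $2+\varepsilon$, while $p\le1$. ∎

Lemma 2 uses at most half of the allowance $(1+\varepsilon)\ell_t$ in rounds where the companion is trained. The other half pays for the term $D\omega_ta_t$, as the second part of the next lemma shows.

**Lemma 3.** *At all times $r\in[\rho,1]$, $\langle w',v\rangle=0$, and $\|w'\|\le4D$. There are at most $16D/\varepsilon$ alarms. Furthermore, for every realization and every $T$,*
$$
D\sum_{t=1}^T\omega_tH_t\le\frac12\sum_{t=1}^TJ_t\ell_t .\tag{1}
$$

The proof is in Appendix A. The idea behind (1) is that if $\langle u,v\rangle<0$, then the segment from $w$ to $u$ meets $v^\perp$. The meeting point is a good comparator for the companion, which therefore cannot be retired unless $u$ has large loss.

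## 3 Bounds that Hold in Expectation

**Theorem 1.** *For every $\mathcal K$, $\rho$, and $T$, and every $u$ with $\|u\|\le B$, STEREOTRON satisfies*
$$
\mathbb E[M_T]\le\frac{1+\varepsilon}2\,\mathbb E[L_T(u)]+\frac R2,\qquad\text{where } R=O(B^4/\varepsilon^2).
$$

The exploration rate $q$ does not decrease with time, in contrast to GAPPLETRON. This is affordable because a probe can be charged only when $a_t=1$ or $c_t=1$. Rounds of the first kind generate surplus. Rounds of the second kind train the companion, whose updates are limited in each epoch.

To make this precise, let $I_t$ indicate that the rule published in round $t$ is charged. Let $\Delta_t=\|G+g_t\|^2-\|G\|^2$, where $G$ is the value at the start of round $t$. Define
$$
Y_t=2I_t-\frac{\langle g_t,\bar u-w_t\rangle}{q}+\frac{\frac12J_t\ell_t-D\omega_tH_t}{q}+\frac32\Delta_t+72DH_t-18J_t .
$$
The following lemma is proved in Appendix B.

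**Lemma 4.** *For every realization and every $T$,*
$$
2M_T\le\sum_{t=1}^TY_t+R.\tag{2}
$$
*Moreover, in every round,*
$$
\mathbb E_t[Y_t]\le(1+\varepsilon)\ell_t-4q(a_t+c_t),\tag{3}
$$
$$
|Y_t|\le\frac{6D}q,\qquad \mathbb E_t[Y_t^2]\le\frac{73D^2}{q}(a_t+c_t).\tag{4}
$$

*Proof of Theorem 1.* Take expectations in (2) and apply (3). ∎

## 4 Bounds that Hold with High Probability

The negative term in (3) is proportional to the second-moment bound in (4). As in van der Hoeven et al. (2021), the gap can therefore absorb the random fluctuations too.

**Theorem 2.** *Fix $u$ with $\|u\|\le B$ and $\delta\in(0,1)$. With probability at least $1-\delta$, STEREOTRON satisfies, for all $T$ simultaneously,*
$$
M_T\le\frac{1+\varepsilon}2L_T(u)+R\Big(\frac12+10\ln\frac1\delta\Big).
$$

*Proof.* We use the standard exponential supermartingale argument behind Freedman-type inequalities. Let $\kappa=1/(20R)=q^2/(20D^2)$. By (4), $\kappa|Y_t|\le1$ and $\kappa\,\mathbb E_t[Y_t^2]\le4q(a_t+c_t)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, inequality (3) gives
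$$
\mathbb E_t\big[e^{\kappa Y_t}\big]\le1+\kappa(1+\varepsilon)\ell_t\le e^{\kappa(1+\varepsilon)\ell_t}.
$$
Hence $\exp\big(\kappa\sum_{t\le T}(Y_t-(1+\varepsilon)\ell_t)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. Outside that event,
$$
\sum_{t=1}^TY_t\le(1+\varepsilon)L_T(u)+20R\ln\frac1\delta\qquad\text{for all }T,
$$
and (2) completes the proof. ∎

## 5 Lower Bounds

The next result uses the familiar construction with orthogonal examples, which also underlies the full information lower bound of van der Hoeven et al. (2021). Its proof is in Appendix C.

**Theorem 3.** *Let $B\ge1$ and $d\ge T\ge B^2$, and fix any $\mathcal K$ and $\rho$. For every algorithm there are a sequence of agents and a vector $u$ with $\|u\|=B$ such that:*

1. *$\mathbb E[M_T]\ge\frac12L_T(u)+\frac12B\sqrt T$.*
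2. *If $\varepsilon\in(0,1]$ and $T=\big\lceil(1+\varepsilon)^2B^2/(4\varepsilon^2)\big\rceil$, then $\mathbb E[M_T]\ge\frac{1+\varepsilon}2L_T(u)+\frac{3B^2}{32\varepsilon}$.*
3. *If the algorithm is deterministic, then $M_T\ge L_T(u)+B\sqrt T$.*

By Theorems 1 and 3, a bound $C\,L_T(u)+f(B,C)$, with $f$ independent of $T$ and $d$, is achievable if and only if $C>\frac12$. This threshold is the same for every convex cost, including the case $\mathcal K=\{0\}$ of truthful agents.

## 6 Future work

The best additive term lies between $B^2/\varepsilon$ and $B^4/\varepsilon^2$, and we have not determined it. The extra factor $B^2$ comes from training a new companion in every epoch, so reusing information across epochs may reduce it. Our algorithm learns the budget but needs to know the shape $\mathcal K$, and it would be interesting to find out how much of this knowledge can be dropped. Finally, Lemma 1 uses the fact that all moves against a given classifier are parallel. We do not know whether a similar result holds when the direction of the cheapest move changes with its length.

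## A Details of Section 2 (Stereotron)

*Proof of Lemma 3.* We prove the invariants by induction on the rounds. The companion starts each epoch at $0$ and its increments lie in $v^\perp$, so $\langle w',v\rangle=0$.

When $J_t=1$, the rule $(w',0)$ is charged on $(z_t,y_t)$. Thus $y_t\langle w',Pz_t\rangle=y_t\langle w',z_t\rangle\le\varepsilon/4$, and the update increases $\|w'\|^2$ by at most $1+\varepsilon/2\le2$. An epoch has at most $8D^2$ updates, so $\|w'\|\le4D$.

Every published vector $\tilde w\in\{w,w'\}$ therefore has $h(\tilde w)\le4D$. An alarm implies $(r-\rho)h(\tilde w)>\varepsilon/4$, so $r-\rho>\varepsilon/(16D)$. Hence step 5 preserves $r\ge\rho$, and $r$ is decreased at most $16D/\varepsilon$ times.

We prove (1) separately for each epoch, restricted to the first $T$ rounds. There is nothing to prove unless $\omega_t=1$ in some round of the epoch. In that case $\langle u,v\rangle<0\le h(w)=\langle w,v\rangle$, so some convex combination $u^\circ$ of $u$ and $w$ satisfies $\langle u^\circ,v\rangle=0$. It has norm at most $D$.

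In every round of the epoch with $J_t=1$, we have $y_t\langle w,z_t\rangle\ge1$ and $y_t\langle u,z_t\rangle\ge1-\ell_t$. Therefore
$$
\langle u^\circ,y_tPz_t\rangle=y_t\langle u^\circ,z_t\rangle\ge1-\ell_t .
$$
The companion has been retired, so it has received exactly $8D^2$ updates. Summing over them, its final value $w'$ satisfies
$$
8D^2-\sum_{t\in\text{epoch}}J_t\ell_t\le\langle u^\circ,w'\rangle\le4D^2 .
$$
Since $\sum_{t\in\text{epoch}}H_t\le2D$, we conclude that
$$
D\sum_{t\in\text{epoch}}\omega_tH_t\le2D^2\le\frac12\sum_{t\in\text{epoch}}J_t\ell_t .\qquad∎
$$

## B Details of Section 3 (Bounds that hold in expectation)

*Proof of Lemma 4.* We prove the three statements in order.

**Inequality (2).** Suppose the first $T$ rounds meet $N$ epochs. Let $w^{(e)}$ be the main vector of epoch $e$, and let $G^{(e)}$ be the sum of $g_t$ over its rounds $t\le T$. Then $\sum_t\Delta_t=\sum_e\|G^{(e)}\|^2$.

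Let $w^{(e+1)}$ be the projection of $w^{(e)}+qG^{(e)}$ onto the ball of radius $D$, also for $e=N$. Since $\bar u$ lies in this ball, the usual gradient descent calculation (Zinkevich, 2003) gives
$$
\|w^{(e+1)}-\bar u\|^2\le\|w^{(e)}-\bar u\|^2-2q\langle G^{(e)},\bar u-w^{(e)}\rangle+q^2\|G^{(e)}\|^2 .
$$
Summing over $e$, using $w^{(1)}=0$, and dividing by $2q^2$ yields
$$
\frac1q\sum_{t=1}^T\langle g_t,\bar u-w_t\rangle\le\frac R2+\frac12\sum_{t=1}^T\Delta_t .\tag{5}
$$

Each of the first $N-1$ epochs ends with $n=2D$ or $\|G^{(e)}\|\ge12D$. Hence
$$
N\le1+\frac{1}{2D}\sum_{t=1}^TH_t+\frac1{144D^2}\sum_{t=1}^T\Delta_t .
$$
Together with $\sum_tJ_t\le8D^2N$, this gives
$$
18\sum_{t=1}^TJ_t\le144D^2+72D\sum_{t=1}^TH_t+\sum_{t=1}^T\Delta_t .\tag{6}
$$

Substituting (1), (5), and (6) into the definition of $Y_t$, we obtain
$$
\sum_{t=1}^TY_t\ge2\sum_{t=1}^TI_t-\frac R2-144D^2 .
$$
Every mistake is a charge or an alarm, so $M_T\le\sum_tI_t+16D/\varepsilon$ by Lemma 3. Since $144D^2+32D/\varepsilon\le R/2$, inequality (2) follows.

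**Inequality (3).** The main probe is charged only if $a_t=1$. The probe of a live companion is charged only if $c_t=1$ or $y_t\langle w_t,z_t\rangle<1$, and the latter implies $a_t=1$. Therefore
$$
\mathbb E_t[2I_t]\le2p_t+4qa_t+2qc_t .
$$
By construction,
$$
\mathbb E_t[g_t]=q(\xi_t+\xi'_t),\qquad\mathbb E_t[H_t]=qa_t,\qquad\mathbb E_t[J_t]=qc_t .
$$
These identities also hold for a retired companion, because then $\xi'_t=0$ and $c_t=0$. At the start of a round $\|G\|<12D$, so Lemma 1 gives
$$
\mathbb E_t[\Delta_t]=2q\langle G,\xi_t+\xi'_t\rangle+q\big(\|\xi_t\|^2+\|\xi'_t\|^2\big)\le q\big((48D+8)a_t+8c_t\big).
$$
Combining these bounds with Lemma 2,
$$
\mathbb E_t[Y_t]\le(1+\varepsilon)\alpha_t\ell_t+\frac{c_t\ell_t}2+\Big((144D+16)q-\frac\varepsilon4\Big)a_t-4qc_t .
$$
Inequality (3) follows from $\alpha_t+c_t/2\le1$, $\varepsilon/4=160Dq$, and $D\ge2$.

**Inequalities (4).** If $a_t=c_t=0$, then $I_t$, $g_t$, $H_t$, and $J_t$ all vanish, so $Y_t=0$. In a round without a probe, $Y_t=2I_t\in[0,2]$. In a round with a probe, we use $\|g_t\|\le2$, $\|\bar u-w_t\|\le2D$, $\ell_t\le1+B\le D$, and $|\Delta_t|\le48D+4$ to get
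$$
|Y_t|\le\frac{4D}q+\frac Dq+144D+26\le\frac{6D}q .
$$
A probe has probability at most $2q$. Hence
$$
\mathbb E_t[Y_t^2]\le\Big(4+\frac{72D^2}q\Big)(a_t+c_t)\le\frac{73D^2}q(a_t+c_t).\qquad∎
$$
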